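\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{Fact}{Fact}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Asm}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bG}{\bm G}
\newcommand{\bH}{\bm H}
\newcommand{\bg}{\bm g}
\newcommand{\bs}{\bm s}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\by}{\bm y}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\He}{{\rm H}}
\newcommand{\Fr}{{\rm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{MIMO Channel Recovery from Quantized Feedback:\\
A Proof Without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In frequency division duplex (FDD) massive MIMO, the base station has to
reconstruct the downlink channel from a small number of feedback bits.
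Shrestha, Shao, Hong, Ma and Fu bounded the error of a maximum likelihood
estimator (MLE) for this task under two compression schemes. Their proofs
use covering numbers, Dudley's integral and a restricted eigenvalue
condition obtained by chaining. We give a short proof that needs none of
these. First, once the log-likelihood is averaged over the compression
matrix, the excess risk bounds the channel error directly. Second, the
boundedness hypothesis of the original analysis already controls the
Rademacher complexity of the channel model. The original bounds follow with
their constants, and with no lower bound on the number of measurements. For
the second scheme we correct a normalization, without which the statement is
false.
\end{abstract}

\section{Introduction}

In FDD systems, the \emph{base station} (BS) cannot read the downlink
channel off the uplink, so the \emph{user equipment} (UE) must report it
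over a link of low capacity \cite{love}. Since the UE also has little
computing power, it is attractive to let it send a few quantized linear
measurements and to leave the estimation to the BS \cite{alevizos}.

Shrestha \emph{et al.}\ \cite{source} designed such a framework from random
compression, Gaussian dithering and an MLE over the double directional
channel model. Their main result \cite[Theorem~1]{source} bounds the mean
squared error under dense Gaussian compression. A companion result
\cite[Theorem~2]{source} treats rank-one compression under a stronger
sample-size condition. Likelihood methods have also been analyzed for index
feedback \cite{chen}, which is a different observation model. We know of no
other proof of the two theorems.

The analysis in \cite{source} first estimates the compressed channel, and
then shows that compression keeps distinct channels apart. Each stage needs
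its own uniform estimate over the model, and the second has to be rebuilt
for the rank-one scheme.

\smallskip\noindent
{\bf Contributions.} We show that a single uniform estimate is enough.

\noindent
$\bullet$ {\bf A Short Proof of the Main Theorem}: We derive
\cite[Theorem~1]{source} from the textbook Rademacher bound, the Gaussian
Poincar\'e inequality and one scalar lemma proved by calculus. The resulting
bound is smaller than the original one, and the sample-size condition is
not needed.

\noindent
$\bullet$ {\bf The Same Proof for Rank-One Compression}: One Gaussian
comparison extends the argument to \cite[Theorem~2]{source}, correctly
normalized. The condition that the number $T$ of measurements grow
quadratically with the number of paths disappears, and the term
$e^{-\Omega(\sqrt T)}$ in the failure probability becomes $e^{-T/81}$.

Three conventions are used in the proofs of \cite{source} without being
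spelled out in the theorem statements. We adopt them in
Remark~\ref{rem:conv} and show by examples that none can be dropped.

\smallskip\noindent
{\bf Notation.} For complex vectors or matrices,
$\ip{\bG}{\bH}=\Re\,{\rm tr}(\bG^\He\bH)$. A complex random vector or matrix
is \emph{standard} if the real and imaginary parts of its entries are
independent ${\cal N}(0,1)$ variables. The ${\cal N}(0,1)$ density and
distribution function are $\varphi$ and $\Phi$, and $\E[X;A]$ means
$\E[X\mathbf 1_A]$. A set is \emph{circled} if it is invariant under
multiplication by complex numbers of modulus one. A nonempty compact circled
set $\cV$ defines the seminorm $\|\bg\|_\cV=\max_{\bv\in\cV}\ip{\bg}{\bv}$.

\section{Signal Model and Background}

\subsection{Signal Model}

The model is that of \cite{source}. The BS and the UE have uniform linear
arrays of $N$ and $M$ antennas, with spacing $d$ and wavelength $\lambda$.
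The steering vector $\bm a_r(\theta)\in\mathbb C^M$ has entries
$e^{-\mathrm j2\pi(d/\lambda)m\sin\theta}$, $0\le m<M$, and
$\bm a_t(\phi)\in\mathbb C^N$ is defined likewise. The channels with $K$
paths and gains at most $\kappa>0$ form the compact circled set
\[
\Gamma=\Big\{\sum_{k=1}^K\beta_k\,\bm a_r(\theta_k)\bm a_t(\phi_k)^\He\;:\;
|\beta_k|\le\kappa,\ \theta_k,\phi_k\in[-\pi,\pi]\Big\}.
\]

Let $\bH^\natural\in\mathbb C^{M\times N}$ be the true channel. The BS
receives
\[
r_i={\cal Q}\big(\ip{\bG_i}{\bH^\natural}+v_i\big),\qquad i=1,\dots,n.
\]
The quantizer $\cal Q$ partitions $\mathbb R$ into $Q\ge2$ intervals, or
\emph{cells}, with endpoints $\underline b[q]<\bar b[q]$. The dithers
$v_i\sim{\cal N}(0,\sigma^2)$ and the matrices $\bG_i$ are all independent,
and the BS knows the $\bG_i$. There are two schemes:
\begin{align*}
\text{Scheme 1:}\quad &n=R, &&\bG_i=\bm W_i/\sqrt R,
  &&\bm W_i\in\mathbb C^{M\times N}\text{ standard};\\
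\text{Scheme 2:}\quad &n=T, &&\bG_i=\bw_i\bs_i^\He/\sqrt T,
  &&\bw_i\in\mathbb C^M,\ \bs_i\in\mathbb C^N\text{ independent and standard}.
\end{align*}
In real coordinates, the maps $\bH\mapsto\ip{\bG_i}{\bH}$ are the rows of
the Gaussian matrix $\bm A$ and, up to scaling, of the Khatri--Rao matrix
$\bm D$ of \cite{source}. The norm $\|\bm h\|_2$ used there is
$\|\bH\|_\Fr$. Put
\[
f_q(x)=\Phi\Big(\frac{\bar b[q]-x}{\sigma}\Big)
      -\Phi\Big(\frac{\underline b[q]-x}{\sigma}\Big),
\qquad \ell_q=-\log f_q .
\]
An MLE is any minimizer $\bH^\star$ of
$\sum_{i=1}^n\ell_{r_i}(\ip{\bG_i}{\bH})$ over $\bH\in\Gamma$.

\subsection{Recoverability from Quantized Measurements: Prior Art}

The proof in \cite{source} is related to the analysis of one-bit matrix
completion \cite{davenport}. It bounds a Kullback--Leibler divergence by
Rademacher complexity, Hoeffding's inequality and the Johnson--Lindenstrauss
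lemma. The complexity is estimated from Dudley's integral, the covering
numbers of $\Gamma$ and the spectral norm of $\bm A$. A Hellinger inequality
\cite{cao} then bounds the error of the compressed channel. Finally, the
\emph{set-restricted eigenvalue condition} (S-REC) of \cite{bora}, whose
proof is a chaining argument, removes the compression. For Scheme~2 the
chaining is redone with the tensor-sketch moment bounds of \cite{ahle}.

Another line of work averages over the random design as well as the noise.
Plan and Vershynin \cite{plan} did so for a linear objective and one-bit
Gaussian measurements, and obtained errors in terms of the Gaussian width of
an arbitrary signal set. Cai and Zhou \cite{cai} did so for the MLE in
one-bit matrix completion. We borrow this strategy from them.

\section{Proposed Approach}

The first step is to average the loss over both $\bG_i$ and $r_i$. The
functions $\ell_q$ are strongly convex on the range of the measurements, and
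$\E\ip{\bG_i}{\bH}^2$ is a multiple of $\|\bH\|_\Fr^2$. The excess risk of
$\bH$ therefore dominates a multiple of $\|\bH-\bH^\natural\|_\Fr^2$, and no
S-REC is required.

The second step is to bound the Rademacher complexity. By contraction, it is
at most the slope of the loss times
$n^{-1}\E\|\sum_i\epsilon_i\bG_i\|_\Gamma$, where the $\epsilon_i$ are random
signs. In Scheme~1 this sum has the law of $\sqrt n\,\bG_1$. If the
measurements lie in an interval of length $2B$, then $\E\|\bG_1\|_\Gamma$ is
$O(B)$. On the same interval, a loss $\ell_q$ of a quantizer whose losses
are all at most $U_f$ has slope at most $2U_f/B$. The factor $B$ cancels, so
the complexity is $O(U_f/\sqrt n)$ and $\Gamma$ never has to be covered.

\section{Recoverability Analysis}

\subsection{Preliminaries}

We use two standard facts. The first is the Rademacher bound
\cite[Theorem~3.3]{mohri}, rescaled to the range $[-U,U]$ and combined with
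the contraction lemma \cite[Lemma~26.9]{ssbd}. Both tools are also used in
\cite{source}.

\begin{Fact}\label{fact:rad}
Let $(\bG_i,r_i)$, $i\le n$, be independent copies of $(\bG,r)$, and let
$\epsilon_i$ be independent uniform signs. Suppose that
$g_{\bH}(\bG,r)=\gamma(\ip{\bG}{\bH};\bG,r)$, where $\gamma$ is measurable,
$|\gamma|\le U$, and $\gamma$ is $\Lambda$-Lipschitz in its first argument.
With probability at least $1-\eta$, all $\bH\in\Gamma$ satisfy
\[
\E g_{\bH}\le\frac1n\sum_{i=1}^n g_{\bH}(\bG_i,r_i)
+\frac{2\Lambda}{n}\,\E\Big\|\sum_{i=1}^n\epsilon_i\bG_i\Big\|_\Gamma
+U\sqrt{\frac{2\log(1/\eta)}{n}} .
\]
\end{Fact}

\begin{Fact}\label{fact:norm}
Let $\bg$ be standard, let $\cV$ be compact and circled, and let
$\rho=\max_{\bv\in\cV}\|\bv\|_2$. Then $\E\|\bg\|_\cV\ge\rho$ and
$\E\|\bg\|_\cV^2\le2(\E\|\bg\|_\cV)^2$.
\end{Fact}

\noindent{\it Proof}: The first claim follows from
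$\E|\bv^\He\bg|=\sqrt{\pi/2}\,\|\bv\|_2$. By the Gaussian Poincar\'e
inequality \cite[Theorem~3.20]{blm}, a $\rho$-Lipschitz function of $\bg$,
such as $\|\bg\|_\cV$, has variance at most $\rho^2$. This gives the second.
\hfill$\blacksquare$

\smallskip
The hypotheses of \cite{source} concern the modeling error and the range of
the measurements.

\begin{Asm}\label{asm:model}
Some $\dot\bH\in\Gamma$ satisfies $\|\dot\bH-\bH^\natural\|_\Fr\le\nu$.
\end{Asm}

\begin{Asm}\label{asm:bdd}
There is a compact interval $I$, of length $2B>0$, such that with
probability at least $1-\vartheta$ we have $\ip{\bG_i}{\bH}\in I$ for all
$i\le n$ and all $\bH\in\Gamma\cup\{\bH^\natural\}$.
\end{Asm}

As in \cite{source}, let $U_f$, $L_f$ and $F_f$ be positive constants such
that
\begin{equation}\label{eq:const}
\max_q\ell_q(x)\le U_f,\qquad
\max_q|\ell_q'(x)|\le L_f,\qquad
\max_q\frac{f_q'(x)^2}{f_q(x)}\ge F_f\qquad(x\in I).
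\end{equation}
The bound asserted in \cite[Theorems~1 and~2]{source} is
\begin{equation}\label{eq:target}
\frac{\|\bH^\star-\bH^\natural\|_\Fr^2}{MN}\le
\frac{64}{\sqrt n}\Big(4\frac{L_f}{F_f}\big(\tau+\tfrac34\nu\big)
+9\frac{U_f}{F_f}\sqrt{2\log(2/\eta)}\Big)+\frac{32\psi^2}{n},
\end{equation}
with
\[
\tau=4\big(2+\sqrt{J/n}\big)+12\sqrt{4K\log(2\sqrt{2\pi\kappa}L_{\cal G})},
\qquad
\psi=\frac1K+\frac\nu2+2\sqrt2+\sqrt{2J/n}.
\]
Here $L_{\cal G}$ is a Lipschitz constant of the map from the path
parameters to the channel. For Scheme~1, $J=2MN$, the sample size is
$R=\Omega(K\log(\sqrt\kappa L_{\cal G}K))$, and the probability is
$1-3\eta-\vartheta-e^{-\Omega(R)}$. For Scheme~2, $J=4MN$, the sample size
is $T=\Omega(K^2\log^2(\sqrt\kappa L_{\cal G}K))$, and the probability is
$1-3\eta-\vartheta-e^{-\Omega(\sqrt T)}$.

\begin{Remark}\label{rem:conv}
We take the following conventions from the proofs in \cite{source}.
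\begin{enumerate}
\item[(a)] The measurements are compressive: $n\le4MN$. This is invoked in
the last step of \cite[Appendix~C]{source}.
\item[(b)] Scheme~2 is scaled by $1/\sqrt T$. The factor printed in
\cite{source} is $1/T$, but the proof there relies on
$\E\|\bm D\bm x\|_2^2=\|\bm x\|_2^2$, which forces $1/\sqrt T$.
\item[(c)] The hypothesis that the measurements are bounded covers the
candidate channels as well as the true one, as in Assumption~\ref{asm:bdd}.
The Rademacher and contraction steps of \cite[Appendix~C]{source} apply
$U_f$ and $L_f$ to every channel in $\Gamma$.
\end{enumerate}
Appendix~\ref{app:conv} shows that \eqref{eq:target}, with absolute constants
in the $\Omega(\cdot)$ terms, is false if any one of them is dropped.
\end{Remark}

\subsection{Recoverability Analysis of Scheme 1}

The following statement contains \cite[Theorem~1]{source}.

\begin{Theorem}\label{thm:1}
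Consider Scheme~1 under Assumptions~\ref{asm:model} and~\ref{asm:bdd}, with
any $R\ge1$ and $0<\eta<1$. With probability at least
$1-\eta-\vartheta-e^{-R/81}$, every MLE satisfies
\begin{equation}\label{eq:thm1}
\|\bH^\star-\bH^\natural\|_\Fr^2\le\frac{6\sqrt R}{F_f}
\Big(L_f\nu+24U_f+U_f\sqrt{2\log(1/\eta)}\Big).
\end{equation}
If $R\le4MN$, this implies \eqref{eq:target}, even with $\tau$ and $\psi$
replaced by zero.
\end{Theorem}

Appendix~\ref{app:thm1} contains the proof, and Appendix~\ref{app:lem} proves
the scalar lemma that it uses.

\begin{Remark}
Although $K$ does not appear in \eqref{eq:thm1}, the size of the model still
matters. Whenever the probability in Theorem~\ref{thm:1} is positive, the
proof gives
$B\ge\frac23\E\|\bG_1\|_\Gamma\ge\frac23K\kappa\sqrt{MN/R}$ and
$U_f\ge B^2/(2\sigma^2)$. The same dependence is present in the constants of
\eqref{eq:target}. This is why the covering term $\tau$ is redundant.
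\end{Remark}

\subsection{Recoverability Analysis of Scheme 2}

The proof of Theorem~\ref{thm:1} uses only three moment properties of
$\bG_i$, and rank-one measurements have them too.

\begin{Theorem}\label{thm:2}
Consider Scheme~2 under Assumptions~\ref{asm:model} and~\ref{asm:bdd}, with
any $T\ge1$ and $0<\eta<1$. With probability at least
$1-\eta-\vartheta-e^{-T/81}$, every MLE satisfies
\[
2\|\bH^\star-\bH^\natural\|_\Fr^2\le\frac{6\sqrt T}{F_f}
\Big(\sqrt2L_f\nu+24U_f+U_f\sqrt{2\log(1/\eta)}\Big).
\]
If $T\le4MN$, this implies \eqref{eq:target}, even with $\tau$ and $\psi$
replaced by zero.
\end{Theorem}

The three properties are verified in Appendix~\ref{app:thm2}.

\begin{Remark}
Like the analysis in \cite{source}, we use a single noise level and regard
the matrix being compressed as the ground truth. In Scheme~2, pilot noise
makes the level $\sigma_i$ a known function of $\bw_i$. This case is covered
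if the event in Assumption~\ref{asm:bdd} also requires \eqref{eq:const} at
each level $\sigma_i$. In the proof, one records $\sigma_i$ with $r_i$ and
includes this requirement in the indicator $\chi$.
\end{Remark}

\begin{Remark}
Besides the strategy of \cite{plan,cai}, several ingredients are known. The
truncation step is the Paley--Zygmund argument, and the comparison in
Appendix~\ref{app:thm2} is the one behind Chevet's inequality
\cite[Sec.~8.7]{vershynin}. The convexity of $\ell_q$ and its link to the
variance of a truncated Gaussian are classical (see \cite{fotakis}), as is
the bound on a truncated mean in terms of the retained mass
(cf.\ \cite{daskalakis}). What we add is the cancellation of $B$ and a
pointwise comparison of $\ell_q''$ with $F_f$.

The latter replaces the inequality
$\sum_q(\sqrt{f_q(x)}-\sqrt{f_q(y)})^2\ge F_f(x-y)^2/4$ of
\cite[Lemma~2]{cao}, on which \cite{source} relies. That inequality can fail
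for multilevel quantizers. Its left side is at most $2$, whereas for
$\sigma=1$ and unit cells extending beyond $I$, the constant $F_f$ can be
kept fixed however long $I$ is.
\end{Remark}

\section{Conclusion}

We derived the recoverability bounds of \cite{source} from one application
of the Rademacher bound. Averaging over the compression removes the S-REC,
and the boundedness hypothesis removes the covering argument. As in
\cite{source}, the guarantees concern a global maximizer of the likelihood.
It would be interesting to obtain comparable guarantees for the ADMM
algorithm proposed there.

\appendices

\section{Proof of Theorem~\ref{thm:1}}\label{app:thm1}

Write $(\bG,r)$ for a generic measurement. We use the following properties,
in which $\bH$ is an arbitrary fixed matrix and $\alpha\in\{1,2\}$ is a
constant.
\begin{enumerate}
\item[(P1)] $\E\ip{\bG}{\bH}^2=\alpha\|\bH\|_\Fr^2/n$.
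\item[(P2)] $\E X^2\le9(\E X)^2$ for $X=\ip{\bG}{\bH}^2$ and for
$X=\|\bG\|_\Gamma$.
\item[(P3)] $\E\|\sum_{i}\epsilon_i\bG_i\|_\Gamma\le4\sqrt n\,\E\|\bG\|_\Gamma$.
\end{enumerate}
In Scheme~1, (P1) holds with $\alpha=1$. Property (P2) follows from the
Gaussian fourth moment and Fact~\ref{fact:norm}. Property (P3) holds because
the sum has the law of $\sqrt n\,\bG$. The quantizer enters through one
lemma.

\begin{Lemma}\label{lem:scalar}
For every $q$ and every $x\in I$, we have $|\ell_q'(x)|\le2U_f/B$ and
$\ell_q''(x)\ge F_f/2$.
\end{Lemma}

\emph{Step 1: Truncation.}
Let $\chi=\chi(\bG)$ be the indicator of the event that $\ip{\bG}{\bH}\in I$
for all $\bH\in\Gamma\cup\{\bH^\natural\}$. We may assume
$1-\vartheta>e^{-n/81}$, since otherwise there is nothing to prove. By
independence $(\E\chi)^n\ge1-\vartheta$, so $\E(1-\chi)\le1/81$. For either
variable $X$ in (P2), Cauchy--Schwarz gives
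$\E[(1-\chi)X]\le\frac19\cdot3\,\E X$. Hence
\begin{equation}\label{eq:trunc}
\E[\chi X]\ge\tfrac23\,\E X .
\end{equation}
When $\chi=1$, both $\pm\|\bG\|_\Gamma$ lie in $I$, because $\Gamma=-\Gamma$.
Thus $\chi\|\bG\|_\Gamma\le B$, and \eqref{eq:trunc} and (P3) give
\begin{equation}\label{eq:width}
\E\|\bG\|_\Gamma\le\tfrac32B,\qquad
\E\Big\|\sum_i\epsilon_i\bG_i\Big\|_\Gamma\le6B\sqrt n .
\end{equation}

\emph{Step 2: The risk controls the channel error.}
Define $\cR(\bH)=\E[\chi\,\ell_r(\ip{\bG}{\bH})]$. Fix $\bH\in\Gamma$, and
put $x=\ip{\bG}{\bH}$ and $x^\natural=\ip{\bG}{\bH^\natural}$. When
$\chi=1$, Lemma~\ref{lem:scalar} gives
\[
\ell_r(x)-\ell_r(x^\natural)\ge
\ell_r'(x^\natural)(x-x^\natural)+\frac{F_f}{4}(x-x^\natural)^2 .
\]
The linear term has conditional mean zero, since
$\E[\ell_r'(x^\natural)\mid\bG]=-\sum_qf_q'(x^\natural)=0$. By
\eqref{eq:trunc} and (P1),
\begin{equation}\label{eq:lower}
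\cR(\bH)-\cR(\bH^\natural)\ge\frac{\alpha F_f}{6n}\|\bH-\bH^\natural\|_\Fr^2
\qquad\text{for all }\bH\in\Gamma .
\end{equation}
Also, by \eqref{eq:const} and (P1),
\begin{equation}\label{eq:approx}
\cR(\dot\bH)-\cR(\bH^\natural)\le L_f\,\E|\ip{\bG}{\dot\bH-\bH^\natural}|
\le L_f\nu\sqrt{\alpha/n}.
\end{equation}

\emph{Step 3: The MLE has small risk.}
Let $\Pi$ be the projection of $\mathbb R$ onto $I$. Apply
Fact~\ref{fact:rad} to
\[
\gamma(x;\bG,r)=\chi(\bG)\big[\ell_r(\Pi x)-\ell_r(\ip{\bG}{\dot\bH})\big].
\]
We may take $U=U_f$ and, by Lemma~\ref{lem:scalar}, $\Lambda=2U_f/B$. For
$\bH\in\Gamma$ the projection has no effect when $\chi=1$, so
$\E g_{\bH}=\cR(\bH)-\cR(\dot\bH)$. With probability at least $1-\vartheta$
all $\chi(\bG_i)$ equal one, and then
$\sum_ig_{\bH^\star}(\bG_i,r_i)\le0$ by the optimality of $\bH^\star$. Using
\eqref{eq:width}, we obtain with probability at least $1-\eta-\vartheta$
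\begin{equation}\label{eq:upper}
\cR(\bH^\star)-\cR(\dot\bH)\le
\frac{24U_f+U_f\sqrt{2\log(1/\eta)}}{\sqrt n}.
\end{equation}
Adding \eqref{eq:approx} to \eqref{eq:upper} and applying \eqref{eq:lower}
yields
\begin{equation}\label{eq:general}
\alpha\|\bH^\star-\bH^\natural\|_\Fr^2\le\frac{6\sqrt n}{F_f}
\Big(\sqrt\alpha\,L_f\nu+24U_f+U_f\sqrt{2\log(1/\eta)}\Big).
\end{equation}
For $\alpha=1$ this is \eqref{eq:thm1}.

Finally, let $n\le4MN$ and $\xi=\sqrt{2\log(2/\eta)}$. Since
$\xi>\sqrt{2\log2}>24/23$, we have $24+\xi\le24\xi$. So \eqref{eq:general}
gives
\[
\frac{\alpha\|\bH^\star-\bH^\natural\|_\Fr^2}{MN}
\le\frac{24\,(\sqrt\alpha\,L_f\nu+24\,U_f\xi)}{F_f\sqrt n}
\le\frac{192L_f\nu+576\,U_f\xi}{F_f\sqrt n}.
\]
The last expression is the right side of \eqref{eq:target} with
$\tau=\psi=0$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:lem}

Fix $x\in I$ and standardize all cells by $y\mapsto(y-x)/\sigma$. Let
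$Z\sim{\cal N}(0,1)$. A level $k$ with standardized cell $C$ has
$f_k(x)=\Pr(Z\in C)$ and $\sigma f_k'(x)=\E[Z;Z\in C]$.

Let $a<b$ be the endpoints of the cell of $q$. After reflecting all cells if
necessary, $|b|\le|a|$. Then $b$ is finite because $Q\ge2$, and terms at
$a=-\infty$ are read as zero. Given $a<Z<b$, the variable $Z$ has density
$p=\varphi/f_q(x)$ and mean $\mu=p(a)-p(b)\le0$. Differentiation gives
$\sigma\ell_q'(x)=-\mu$ and
\begin{equation}\label{eq:second}
\sigma^2\ell_q''(x)=\mu^2+bp(b)-ap(a)
=(b-\mu)p(b)+(\mu-a)p(a)\ge(b-\mu)p(b).
\end{equation}
We use the tail bound $\Phi(-t)\le\frac12e^{-t^2/2}$ for $t\ge0$.

\emph{Slope.}
By Jensen's inequality,
$e^{\mu^2}\le\E[e^{\mu Z}\mid a<Z<b]\le e^{\mu^2/2}/f_q(x)$. Hence
$\mu^2\le2U_f$. Next, take any finite threshold of $\cal Q$. One endpoint of
$I$ is at distance at least $B$ from it. At that endpoint, a cell beyond the
threshold has probability at most $\Phi(-B/\sigma)$, so
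$U_f\ge B^2/(2\sigma^2)$. Together these bounds give
$|\ell_q'(x)|=|\mu|/\sigma\le2U_f/B$.

\emph{Curvature.}
Put $t=\max(b,0)$. We claim that
\begin{equation}\label{eq:sandwich}
\sigma^2F_f\le\E[Z^2;Z>t]=t\varphi(t)+\Phi(-t)\le2(b-\mu)p(b).
\end{equation}
With \eqref{eq:second}, this proves the lemma. The equality is integration
by parts.

For the first inequality, let $C$ be any cell and $C'=C\setminus(-C)$. By
symmetry, $\E[Z;Z\in C]=\E[Z;Z\in C']$. The set $C'$ lies on one side of
zero because $C$ is an interval. It also avoids $(-t,t)$, because that
interval is contained in a single cell. Cauchy--Schwarz now gives
\[
\E[Z;Z\in C]^2\le\Pr(Z\in C)\,\E[Z^2;Z>t].
\]
Divide by $\Pr(Z\in C)$, maximize over $C$ and use \eqref{eq:const}.

For the last inequality, we bound each summand by $(b-\mu)p(b)$. First,
$b-\mu\ge t$ and $p(b)\ge\varphi(b)$, so $t\varphi(t)\le(b-\mu)p(b)$.
Second, the supremum of $p$ on $(a,b)$ is $m=p(b)e^{t^2/2}$. Therefore
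$\Pr(b-Z>u\mid a<Z<b)\ge1-mu$, and integrating over $0\le u\le1/m$ gives
$b-\mu\ge1/(2m)$. Thus $(b-\mu)p(b)\ge\frac12e^{-t^2/2}\ge\Phi(-t)$. This
proves \eqref{eq:sandwich}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:2}}\label{app:thm2}

By Appendix~\ref{app:thm1}, it suffices to check (P1)--(P3) with $\alpha=2$
for $\bG=\bw\bs^\He/\sqrt T$.

Given $\bs$, the variable $\sqrt T\ip{\bG}{\bH}=\Re(\bw^\He\bH\bs)$ is
${\cal N}(0,\|\bH\bs\|_2^2)$. Since $\E\|\bH\bs\|_2^2=2\|\bH\|_\Fr^2$, (P1)
holds. Moreover, $\|\bH\bs\|_2^2$ is a sum of squares of centered Gaussians,
so Minkowski's inequality gives
$\E\|\bH\bs\|_2^4\le3(\E\|\bH\bs\|_2^2)^2$. The conditional fourth moment
contributes another factor $3$, which proves the first half of (P2).

Let $\cU$ and $\cV$ consist of the unit-norm complex multiples of the receive
and transmit steering vectors, respectively. Maximizing over each path
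separately gives, for any matrix $\bm X$,
\[
\|\bm X\|_\Gamma=K\kappa\sqrt{MN}\max_{\bu\in\cU,\,\bv\in\cV}
\Re(\bu^\He\bm X\bv).
\]
In particular, $\|\bG\|_\Gamma=c\,\|\bw\|_\cU\|\bs\|_\cV$ with
$c=K\kappa\sqrt{MN/T}$. Independence and Fact~\ref{fact:norm} give the
second half of (P2).

For (P3), absorb the signs into the $\bw_i$ and condition on the $\bs_i$.
Put $\by(\bv)=(\bs_i^\He\bv)_{i\le T}$ and $\rho^2=\sum_i\|\bs_i\|_\cV^2$, so
that $\|\by(\bv)\|_2\le\rho$ on $\cV$. With independent standard vectors
$\bg\in\mathbb C^M$ and $\bg'\in\mathbb C^T$, define
\[
X_{\bu,\bv}=\Re\sum_iy_i(\bv)\,\bu^\He\bw_i,\qquad
Y_{\bu,\bv}=\sqrt2\,\rho\ip{\bg}{\bu}+\sqrt2\,\ip{\bg'}{\by(\bv)} .
\]
Then $\|\sum_i\bG_i\|_\Gamma=c\max X_{\bu,\bv}$. Writing $\by=\by(\bv)$ and
$\by'=\by(\bv')$, we have
\[
\E(X_{\bu,\bv}-X_{\bu',\bv'})^2=\|\bu\by^\He-\bu'\by'^{\He}\|_\Fr^2
\le2\rho^2\|\bu-\bu'\|_2^2+2\|\by-\by'\|_2^2
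=\E(Y_{\bu,\bv}-Y_{\bu',\bv'})^2 .
\]
For centered Gaussian processes, such domination of increments implies
$\E\max X\le\E\max Y$ (the Sudakov--Fernique inequality
\cite[Theorem~7.2.11]{vershynin}). Averaging over the $\bs_i$ gives
\[
\E\max X\le\sqrt2\,\E\rho\;\E\|\bw\|_\cU
+\sqrt2\,\E\Big\|\sum_ig_i'\bs_i\Big\|_\cV .
\]
By Fact~\ref{fact:norm}, $\E\rho\le\sqrt{2T}\,\E\|\bs\|_\cV$ and
$\E\|\bw\|_\cU\ge1$. Given $\bg'$, the vector $\sum_ig_i'\bs_i$ has the law
of $\|\bg'\|_2\,\bs$, and $\E\|\bg'\|_2\le\sqrt{2T}$. Hence
\[
\E\max X\le2\sqrt T\,(\E\|\bw\|_\cU+1)\,\E\|\bs\|_\cV
\le4\sqrt T\,\E\|\bw\|_\cU\,\E\|\bs\|_\cV .
\]
Multiplying by $c$ gives (P3). \hfill$\blacksquare$

\section{Necessity of the Conventions in Remark~\ref{rem:conv}}
\label{app:conv}

These examples play no part in the proofs above. Each uses the sign
quantizer, $d=\lambda/2$, $\nu=0$ and $\eta=10^{-3}$, with $n\to\infty$.
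Differentiating the channel map shows that $L_{\cal G}$ can be taken
polynomial in $K,\kappa,M,N$, so each example meets the sample-size
condition of \cite{source}.

\emph{Conventions (a) and (b).}
Take $K=\kappa=\sigma=1$, $I=[-3,3]$ and
$\bH^\natural=\pm\bm1\bm1^\top$. For (a), let $M=N=1$ in either scheme. Then
$\max_i|\bG_i|\to0$ in probability. For (b), let $M=N$ and $T=N^2$, and use
the printed scaling $\bG_i=\bw_i\bs_i^\He/T$. Then
$\|\bG_i\|_\Gamma\le\|\bw_i\|_2\|\bs_i\|_2/N\le3$ for all $i$, with
probability tending to one.

In both cases $\vartheta\to0$, the constants \eqref{eq:const} are fixed, and
the right side of \eqref{eq:target} tends to zero. The MLE would therefore
identify the sign of $\bH^\natural$ with error probability at most
$0.003+o(1)$. But given the $\bG_i$, the data before quantization are
${\cal N}(\pm\bm x,\bm I)$, where $x_i=\ip{\bG_i}{\bm1\bm1^\top}$ and
$\E\|\bm x\|_2^2\le2$. By Jensen's inequality, every test has average error
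at least $\E\Phi(-\|\bm x\|_2)\ge\Phi(-\sqrt2)>0.07$. This is a
contradiction.

\emph{Convention (c).}
In Scheme~1, take $M=N$, $R=N^2$, $K=\lfloor R^{0.9}\rfloor$,
$\kappa=\sigma=R$ and $\bH^\natural=\bm0$. The measurements of the true
channel lie in $I=[-\sigma,\sigma]$. On this interval $U_f$, $\sigma L_f$
and $\sigma^2F_f$ can be taken to be absolute constants, so
\eqref{eq:target} would give $\|\bH^\star\|_\Fr^2=O(\sigma^2\sqrt R)$.

Let $\Delta(\bH)$ be the log-likelihood of $\bH$ minus that of $\bm0$. Its
gradient at zero, $\bm S=-\sum_i\ell_{r_i}'(0)\bG_i$, is
$\sqrt{2/\pi}/\sigma$ times a standard matrix, since the $r_i$ are
independent of the $\bG_i$. The remaining estimates hold with probability
tending to one. The $R\times2R$ matrix $\bm A$ has norm at most
$1+\sqrt2+o(1)<\sqrt6$ \cite[Sec.~7.3]{vershynin}. In the notation of
Appendix~\ref{app:lem}, $\sigma^2\ell_q''=1-{\rm Var}(Z\mid a<Z<b)$ lies in
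$[0,1]$. Therefore
\[
\ip{\bm S}{\bH}-3\|\bH\|_\Fr^2/\sigma^2\le\Delta(\bH)\le\ip{\bm S}{\bH}.
\]
Choose $K$ orthogonal matrices $\bm a_r(\theta)\bm a_t(\phi)^\He$ from the
discrete Fourier grid. Let $P$ project onto their complex span, and put
$\bH_0=\sigma^2P\bm S/6$. We have $\|P\bm S\|_\Fr^2=\Theta(K/\sigma^2)$ and
$\|\bm S\|_\Fr^2=\Theta(R/\sigma^2)$. The path gains of $\bH_0$ are
$O(\sigma\sqrt{K/R})=o(\kappa)$, so $\bH_0\in\Gamma$. Hence
\[
\|\bm S\|_\Fr\|\bH^\star\|_\Fr\ge\Delta(\bH^\star)\ge\Delta(\bH_0)
\ge\sigma^2\|P\bm S\|_\Fr^2/12=\Omega(K).
\]
It follows that
$\|\bH^\star\|_\Fr^2=\Omega(\sigma^2K^2/R)=\Omega(\sigma^2R^{0.8})$, which
contradicts \eqref{eq:target}.

\end{document}
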